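# Provably Safe Reinforcement Learning with Arbitrary Noisy Dynamics: The Optimal Step-wise Violation Is $\exp\sqrt{2\ln A\ln T}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study safe reinforcement learning with step-wise violation constraints when the state space is arbitrary, no safe action is known, and harmless-looking states can be dead ends. We assume no model of the dynamics. The transitions need only have bounded density with respect to an unknown measure, and a hypothesis class $\mathcal F$ must contain the safe set and the cost function. We propose an algorithm SVOTE whose violation over $T$ steps with $A$ actions is $\exp\sqrt{2\ln A\ln T}$, up to factors polynomial in $A$, the horizon, the density bound, the inverse cost gap and $\ln(T|\mathcal F|)$. A lower bound matches this rate, including the constant $2$. The price of learning to be safe is thus below every power of $T$, but it is not polylogarithmic. If $\mathcal F$ also contains the optimal safe value function, SVOTE attains regret $T/m$ and violation $\exp\sqrt{\ln^2m+2\ln A\ln T}$ for every $m\le T^{1/3}$, up to the same kind of factors, and this trade-off is optimal. We also obtain an optimal shield for arbitrary agents and extend the guarantees to adversarial dynamics.

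## 1 Introduction

An agent that learns to drive or walk must avoid dangerous states at every step. Xiong, Du and Huang (2023) formalized this requirement as safe reinforcement learning (RL) with step-wise violation constraints, or Safe-RL-SW. Their model gives the agent no safe action. It also allows *potentially unsafe states*, or dead ends: a car approaching a wall too fast has violated nothing yet, but it can no longer guarantee safety. Their algorithm SUCBVI records the observed successors of each state-action pair and propagates danger backwards. With $S$ states, horizon $H$ and cost gap $\mathcal C_{\rm gap}$, its violation is $\widetilde O(S/\mathcal C_{\rm gap}+S^2AH^2)$.

The motivating applications have continuous states and dynamics that are hard to model. A designer can more plausibly supply a family of candidate safe sets, such as the sublevel sets of a parametrized barrier function. This leads to our question: *how much violation is needed to learn safe behavior from such a family alone?*

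With no condition on the dynamics, the answer is exponential in $H$. We add only the condition that transitions are noisy, in the sense of having bounded density. They may depend on the state and action in an arbitrary, discontinuous way.

This problem has two challenges. First, states need never repeat, so neither the transitions nor their supports can be estimated. Second, a failure may teach very little. If the agent follows a plurality vote of the hypotheses, the group that agrees with all its actions can shrink by a factor $A$ per step. When the failure finally occurs, it may refute only an $A^{-H}$ fraction of the class.

Our algorithm **S**afe **VOTE** (SVOTE) maintains a hierarchy of weighted committees of hypotheses. Larger committees have proportionally smaller votes. Noise makes it unlikely that a large committee has no advice at the next state, and the agent loses its support only when all committees fail in succession. The resulting rate is

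$$
\Phi(m,T)=\min\Big\{mA^H,\ \exp\sqrt{\ln^2m+2\ln A\ln T}\Big\},\qquad m\ge1 .
$$

For $m=1$, the second term is the minimum unless $T>A^{H^2/2}$. Our contributions, with polynomial factors suppressed, are as follows.

- We show that SVOTE has violation $\Phi(1,T)=T^{o(1)}$ under a constant cost gap. It needs no model class, no closure property of $\mathcal F$, and no knowledge of the reference measure. If the optimal safe value function is realizable, it has regret $T/m$ and violation $\Phi(m,T)$ for any $m\le T^{1/3}$.
- We prove matching lower bounds. Violation $\Phi(1,T)$ is necessary even if rewards are ignored, and regret $T/m$ forces violation $\Phi(m,T)$.
- We give a shield that limits the violation of any agent to $\Phi(m,T)$ while overriding safe actions only $T/m$ times. This is optimal for $m\le\sqrt T$.

To our knowledge, this is the first subpolynomial violation bound for learning with dead ends under bounded transition densities and realizability alone.

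## 2 Related Work

**Safe RL.** Xiong et al. (2023), Castellano et al. (2021) and Zuo et al. (2026) study almost-sure safety with dead ends in tabular models. In linear models, Amani et al. (2021) assume known safe actions, Shi et al. (2023) assume a known safe subgraph, and Wei et al. (2024) assume that every state has a safe action. Recent work removes strict feasibility in linear constrained MDPs with square-root violation (arXiv:2612.37497), and treats unknown low-rank representations at polynomial rates (Liu et al., 2026). Bennett et al. (2022) allow a general class of safety functions, but use a known safe policy and a labeling oracle. The shields of Alshiekh et al. (2018) are computed from a known abstraction of the dynamics.

**Bounded densities.** Our noise condition is called smoothness in online learning (Haghtalab et al., 2021). In RL it is called pushforward concentrability or coverability, and it has been used with offline data or resets (Xie and Jiang, 2021; Mhammedi et al., 2024; Li, 2026). The second-moment step in our Lemma A.2 is related to the decoupling arguments of Xie et al. (2023) and Block et al. (2024). Applied once, such arguments give $\sqrt T$ rates. Our rate comes from applying one along a hierarchy.

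**Online learning.** Our multiplicative updates descend from Winnow (Littlestone, 1988). The shield's permission rule is the apple-tasting rule of Chase and Mehalel (2024). The "gates" in our lower bound embed the apple-tasting trade-off of Helmbold et al. (2000). Our elimination tests use implication counterexamples (Garg et al., 2014) and average Bellman errors (Jiang et al., 2017).

## 3 The Safe MDP Model

**Episodic MDP.** The measurable state space $\mathcal S$ is a disjoint union of layers $\mathcal S_1,\dots,\mathcal S_H$, so a state records its step. There are $A\ge2$ actions. The kernel $\mathbb P(\cdot\mid s,a)$ leads to the next layer, and from $\mathcal S_H$ to a terminal state $\top$. The kernel and the reward $r(s,a)\in[0,1]$ are unknown.

There are $K$ episodes, all starting at $s_1$. We number the $T=KH$ steps consecutively. At step $t$ the agent is in $s_t$, plays $a_t$, and observes $r_t=r(s_t,a_t)$ and the next state $s_t'$.

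**Safety Constraint.** As in Xiong et al. (2023), there is an unknown cost $c:\mathcal S\to[0,1]$ and a known threshold $\tau\in[0,1]$. A state is unsafe if $c(s)>\tau$. The agent observes $z_t=c(s_t)+\zeta_t$, where $\zeta_t$ is independent, zero-mean and 1-sub-Gaussian. The step-wise violation and the cost gap are

$$
C(K)=\sum_{t=1}^T(c(s_t)-\tau)_+,\qquad \mathcal C_{\rm gap}=\inf_{s:\,c(s)>\tau}(c(s)-\tau).
$$

A policy is feasible if it almost surely avoids unsafe states.

**Learning Objective.** Set $V^*(\top)=0$ and $V^*(s)=\max_aQ^*(s,a)$, where

$$
Q^*(s,a)=\begin{cases}r(s,a)+\mathbb E_{s'\sim\mathbb P(\cdot\mid s,a)}V^*(s')&\text{if }c(s)\le\tau,\\-\infty&\text{otherwise.}\end{cases}
$$

An expectation is $-\infty$ when its integrand is $-\infty$ with positive probability. Thus $V^*=-\infty$ exactly on the unsafe and potentially unsafe states, and elsewhere $V^*$ is the best value of a feasible policy. We call $(s,a)$ a *safe pair* if $Q^*(s,a)\ge0$. The regret is

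$$
R(K)=\sum_{k=1}^K\big(V^*(s_1)-V^{\pi^k}(s_1)\big),
$$

where $V^{\pi^k}$ is the expected reward of the possibly history-dependent policy used in episode $k$.

## 4 Safe RL with Arbitrary Noisy Dynamics

### 4.1 Assumptions and Problem Features

**Assumption 4.1 ($\sigma$-smoothness).** There are $\sigma\in(0,1]$ and probability measures $\mu_h$ on $\mathcal S_h$ such that $\mathbb P(\cdot\mid s,a)\le\mu_{h+1}(\cdot)/\sigma$ for all $h<H$, $s\in\mathcal S_h$ and $a$.

The agent knows neither $\sigma$ nor the $\mu_h$. Every tabular MDP is $(1/S)$-smooth. A system $s'=F(s,a)+\xi$ on the unit cube is $\sigma$-smooth for *any* measurable $F$, provided $\xi$ has density at most $1/\sigma$.

A *hypothesis* is a pair $f=(Q_f,c_f)$ of measurable functions, where $Q_f$ takes values in $[0,H]\cup\{-\infty\}$ and $c_f$ takes values in $[0,1]$. Put $V_f(s)=\max_aQ_f(s,a)$ and $V_f(\top)=0$. We say that $f$ *accepts* $s$ if $V_f(s)\ge0$, and accepts $(s,a)$ if $Q_f(s,a)\ge0$. Every hypothesis must satisfy $c_f\le\tau$ on the states of $\mathcal S$ that it accepts.

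**Assumption 4.2 (Realizability).** The agent knows a finite class $\mathcal F$ containing a hypothesis $f^*$ that accepts $s_1$, has $c_{f^*}=c$, and satisfies

$$
Q_{f^*}(s,a)\le r(s,a)+\mathbb E_{s'\sim\mathbb P(\cdot\mid s,a)}V_{f^*}(s')\quad\text{for all }(s,a).\tag{1}
$$

This assumption requires no information about rewards. If a feasible policy exists, we may take $Q_{f^*}=0$ on safe pairs and $-\infty$ elsewhere. For the regret bound we additionally need $V_{f^*}(s_1)=V^*(s_1)$, which holds for $f^*=(Q^*,c)$. Appendix B treats infinite classes of safe sets.

### 4.2 Algorithm SVOTE

The algorithm keeps a set $\mathcal G\subseteq\mathcal F$ of surviving hypotheses. A *committee* is a vector of weights on $\mathcal F$. For any such vector $u$, write

$$
u[s,y]=\sum_{f\in\mathcal G}u(f)\mathbf 1\{V_f(s)\ge y\},\qquad u[s,a,y]=\sum_{f\in\mathcal G}u(f)\mathbf 1\{Q_f(s,a)\ge y\}.
$$

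Note that $\max_au[s,a,y]\ge u[s,y]/A$. Let $u|_{s,a,y}$ be the distribution on $\mathcal G$ proportional to the summands of $u[s,a,y]$.

**Recruitment.** Suppose a distribution $q$ on $\mathcal G$ supported the last action, and the next state is $s'$. If $q$ has advice there and the committee $u$ does not, we enlarge $u$. Given a rate $\eta$ and a probability measure $\lambda$ on $[0,H]$, the procedure $\mathrm{Recruit}(u,q,s',\lambda,\eta)$ computes

$$
\gamma(s',y)=q[s',y]\,\mathbf 1\{u[s',y]<1\}
$$

and updates every $f\in\mathcal G$ by

$$
u(f)\leftarrow u(f)\Big(1+\eta\int\gamma(s',y)\mathbf 1\{V_f(s')\ge y\}\,\lambda(dy)\Big).
$$

We call $\int\gamma(s',y)\lambda(dy)\in[0,1]$ the *shortfall* of the call. Safety committees use the point mass $\lambda_0$ at zero. The value committee uses the uniform measure $\lambda_{\rm unif}$.

**Parameters.** Given $m\ge1$ and $\delta\in(0,1)$, let $J$ be the least positive integer such that $J=H$ or $m^JA^{J(J-1)/2}\ge T$. Set

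$$
L=\ln\frac{7T|\mathcal F|}{\delta},\qquad B=A\Big(1+\frac1J\Big),\qquad \eta_j=A^{j-J}\prod_{i=j+1}^{J-1}\frac1{mA^i}\quad(0\le j<J).
$$

There is one value committee $u$, and there are safety committees $u_0,\dots,u_{J-1}$. Their current weights define the combined vote $w$, the *depth* $D$ and the value estimate $v$:

$$
w=u+\sum_{j<J}B^{-j}u_j,\qquad D(s)=\min\{j\in\mathbb Z_{\ge0}:w[s,0]\ge B^{-j}\},
$$

$$
v(s)=\max\big(\{0\}\cup\{y\in[0,H]:u[s,y]\ge1\}\big).
$$

Here $\min\emptyset=\infty$.

---

**Algorithm 1: SVOTE**

1. Set $\mathcal G=\mathcal F$. Set every weight of every committee to $1/|\mathcal F|$.
2. For each episode, execute Lines 3–13.
3. While $0<u_0[s_1,0]<1$, double $u_0(f)$ for all $f\in\mathcal G$ that accept $s_1$.
4. Simultaneously multiply $u(f)$ by $1+m/T$ for all $f\in\mathcal G$ with $V_f(s_1)>v(s_1)$.
5. For each step $t$ of the episode, execute Lines 6–12. *Abandoning* the episode exits this loop.
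6. Set $D_t=D(s_t)$. If $D_t\ge J$, abandon the episode.
7. If $u[s_t,0]\ge1$ (a *value step*), choose $a_t\in\arg\max_au[s_t,a,v(s_t)]$ and set $p_t=u|_{s_t,a_t,v(s_t)}$.
8. Otherwise choose $a_t\in\arg\max_aw[s_t,a,0]$.
9. Set $q_t=w|_{s_t,a_t,0}$. Play $a_t$ and observe $s_t'$.
10. On a value step, call $\mathrm{Recruit}(u,p_t,s_t',\lambda_{\rm unif},m^2/T)$.
11. If $J<H$, call $\mathrm{Recruit}(u_j,q_t,s_t',\lambda_0,\eta_j)$ for $j=0,\dots,D_t$.
12. If $q_t[s_t',0]<A/B$ (a *shock*), abandon the episode.
13. Play any remaining steps arbitrarily. Then remove from $\mathcal G$ every $f$ that meets one of (T1)–(T3).

---

The elimination conditions use all data collected so far.

- **(T1)** At some step, $f$ accepted $(s_t,a_t)$ but did not accept $s_t'$.
- **(T2)** $\sum_t(c_f(s_t)-z_t)^2>\min_{f'\in\mathcal F}\sum_t(c_{f'}(s_t)-z_t)^2+4L$.
- **(T3)** The sum of $x_t(f)$ over some interval of steps exceeds $mL$. On value steps,
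$$
x_t(f)=\frac{p_t(f)}{A\,u^t(f)}\Big(\frac{\varepsilon_t(f)}H-\frac1m\Big),\qquad \varepsilon_t(f)=Q_f(s_t,a_t)_+-r_t-V_f(s_t')_+ .
$$
On other steps, $x_t(f)=0$. A superscript $t$ denotes a quantity at the start of step $t$.

**Theorem 4.3.** Let Assumptions 4.1 and 4.2 hold, and let $1\le m\le T^{1/3}$. With probability at least $1-\delta$, SVOTE satisfies

$$
\sum_{t=1}^T(c(s_t)-\tau)_+^2\le\Gamma,\qquad\text{where }\ \Gamma=O\Big(\frac{A^2H^2L^3}{\sigma}\,\Phi(m,T)\Big).
$$

Consequently, $C(K)\le\min\{\Gamma/\mathcal C_{\rm gap},\sqrt{\Gamma T}\}$. If $V_{f^*}(s_1)=V^*(s_1)$, then on the same event

$$
R(K)=O\Big(\frac{AH^{5/2}L^{3/2}}{\sqrt\sigma}\cdot\frac Tm+\Gamma\Big).
$$

In this range $\Phi(m,T)\le A^{3/2}T/m$ (Lemma C.2), so the regret is $T/m$ up to polynomial factors. Taking $m=1$ gives the rate in the title. Taking $m=\exp\sqrt{\ln T}$ gives sublinear regret and, under a constant gap, $T^{o(1)}$ violation. Without a gap, these choices give violation $T^{1/2+o(1)}$. The exponent $1/2$ is necessary for sublinear regret even in tabular MDPs (Xiong et al., 2023).

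We sketch the analysis here and give the proof in Appendix A.1. In the absence of a shock, a vote increases the depth by at most one. Committee $u_j$ acquires total weight about $mA^j$, and smoothness lets it cover all but a $1/(mA^j)$ fraction of the transitions for which it is called. The agent therefore reaches depth $J$ about

$$
T\prod_{j<J}(mA^j)^{-1}=T\,m^{-J}A^{-J(J-1)/2}
$$

times. After discounting, each committee contributes weight about $m$ to $w$. A shock eliminates weight about $A^{-J}$ or more, so there are at most about $mA^J$ shocks. Balancing the two counts gives $\Phi$.

## 5 Lower Bounds

The following bounds use finite, $\frac12$-smooth MDPs that have feasible policies. The cost is known and binary, and $\tau=0$, so $\mathcal C_{\rm gap}=1$. The algorithm may be given the whole family of MDPs. In particular, Assumption 4.2 holds with one hypothesis $(Q^*,c)$ per member.

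**Theorem 5.1.** Let $H\ge4$ and $K\ge A$. There is a family of at most $K$ such MDPs in which every algorithm has, on some member,

$$
\mathbb E[C(K)]\ge\frac{\Phi(1,K)}{8A^3}.
$$

For example, fix $A$ and take $H=\lceil\sqrt{2\log_AK}\rceil$, $\sigma=\frac12$ and $|\mathcal F|\le K$. Theorem 5.1 and Theorem 4.3 with $\delta=1/T$ show that the minimax expected violation under a constant gap is

$$
\exp\Big(\sqrt{2\ln A\ln T}\pm O(\ln\ln T)\Big).
$$

Hence no bound polynomial in $A$, $H$, $1/\sigma$, $\ln|\mathcal F|$ and $\ln T$ is possible. The next theorem gives the price of low regret.

**Theorem 5.2.** Let $H\ge4$, and let $m$ be an integer with $1\le m\le\sqrt K$. There is a family of at most $K+1$ such MDPs with the following property. Any algorithm with $\mathbb E[R(K)]\le K/(2m)$ on every member has, on some member,

$$
\mathbb E[C(K)]\ge\frac{\Phi(m,K)}{6A^3}.
$$

By Lemma C.2, replacing $K$ by $T$ or rescaling $m$ by a polynomial factor changes $\Phi$ only by a polynomial factor. Theorems 4.3 and 5.2 thus determine the trade-off between regret $R$ and violation $C$ for $T^{2/3}\le R\le T$. For $H\ge\sqrt{2\log_AT}$, and up to polynomial factors in $R$ and $C$ of the kind in Theorem 4.3, it is

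$$
\ln^2C=\ln^2(T/R)+2\ln A\ln T .
$$

In particular, the tabular combination of $\sqrt T$ regret and logarithmic violation does not extend to this setting.

## 6 Shielding Arbitrary Agents

### 6.1 Formulation

Suppose that an arbitrary agent, possibly adversarial, proposes an action $b_t$ at each step. A *shield* sees the proposal and chooses the action $a_t$ that is played. An override is *needless* if $a_t\ne b_t$ although $(s_t,b_t)$ is a safe pair. We want both a small violation and few needless overrides, using no information about rewards.

### 6.2 Algorithm SVOTE-Shield

Delete Line 4 and condition (T3) from Algorithm 1, follow the agent in Line 13, and replace two lines:

- **Line 7.** If $u[s_t,b_t,0]\ge1$, set $a_t=b_t$.
- **Line 10.** If $u[s_t,b_t,0]<1$, multiply $u(f)$ by $1+m/T$ for all $f\in\mathcal G$ that accept $(s_t,b_t)$.

**Theorem 6.1.** Let Assumptions 4.1 and 4.2 hold, with $f^*$ accepting every safe pair. Let $1\le m\le T$. For every agent, with probability at least $1-\delta$, SVOTE-Shield satisfies the violation bounds of Theorem 4.3 and makes at most $1.5LT/m$ needless overrides.

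Conversely, take the family of Theorem 5.2. There is an agent for which every shield with at most $K/(2m)$ expected needless overrides on all members has expected violation at least $\Phi(m,K)/(6A^3)$ on some member.

## 7 Conclusion

Noise and a realizable safe set suffice to learn to avoid dead ends with subpolynomial violation, even when the dynamics cannot be learned. We determined the optimal rate and its trade-off with regret and with needless overrides.

Three limitations remain. SVOTE enumerates $\mathcal F$, so the result is statistical and does not give an efficient algorithm for large classes. We have not optimized the polynomial factors, and $1/\sigma$ can be exponential in the state dimension. Finally, our upper bound does not cover regret below $T^{2/3}$.

## Appendix A: Proofs of Main Results

Let $\mu$ be the average of $\mu_2,\dots,\mu_H$ and the point mass at $\top$. Put $\kappa=H/\sigma$. Write $\mathbb E_t$ for expectation conditional on everything before $s_t'$ is drawn. The conditional law of $s_t'$ has a density $\rho_t\le\kappa$ with respect to $\mu$.

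Weights never decrease, and they are frozen after elimination. Let $\bar u$ and $\bar w$ denote the final weights. Total weights always include eliminated hypotheses. The set $\mathcal G$ is constant within an episode. A step is *regular* if it reaches Line 7.

We repeatedly use $\log_2(2|\mathcal F|)\le1.5L$, and $1+x\ge2^x$ for $x\in[0,1]$. We also use Ville's inequality: a nonnegative supermartingale starting at $1$ ever exceeds $e^L$ with probability at most $e^{-L}$.

### A.1 Proof of Theorem 4.3

We begin with the elimination conditions.

**Lemma A.1.** With probability at least $1-(|\mathcal F|+T)e^{-L}$, the hypothesis $f^*$ is never eliminated, and every $f\in\mathcal F$ satisfies

$$
\sum_{t:\,f\in\mathcal G^t}(c_f(s_t)-c(s_t))^2\le16L+H.\tag{2}
$$

*Proof.* By (1), if $f^*$ accepts $(s_t,a_t)$, then it accepts $s_t'$ almost surely. So (T1) never applies to it.

For (T2), put $d_t=c_f(s_t)-c(s_t)$ and

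$$
Y_t(f)=(c_f(s_t)-z_t)^2-(c(s_t)-z_t)^2=d_t^2-2d_t\zeta_t.
$$

Since $d_t^2/8-Y_t/4=d_t\zeta_t/2-d_t^2/8$, the exponential of its partial sums is a supermartingale. Except with probability $|\mathcal F|e^{-L}$, all $f$ and $n$ therefore satisfy

$$
\sum_{t\le n}Y_t(f)\ge\frac12\sum_{t\le n}d_t^2-4L.
$$

Thus (T2) never applies to $f^*$. Any $f$ that survives (T2) has $\sum Y_t(f)\le4L$, and hence $\sum d_t^2\le16L$. Its last episode in $\mathcal G$ adds at most $H$, which proves (2).

For (T3), let $\alpha=p_t(f)/(Au^t(f))$ on a value step. The normalizing constant of $p_t$ is at least $1/A$, so $\alpha\in[0,1]$. Take $f=f^*$ and suppose $\alpha>0$. By (1), $\varepsilon_t(f^*)/H$ has nonpositive conditional mean, and it lies conditionally in an interval of length one. Hoeffding's lemma gives

$$
\mathbb E_t\exp\big(x_t(f^*)/m\big)\le\exp\Big(\frac{\alpha^2}{8m^2}-\frac\alpha{m^2}\Big)\le1.
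$$

Apply Ville's inequality from each of the $T$ possible starting steps. ∎

The next lemma is the only place where smoothness is used.

**Lemma A.2 (Recruitment).** Consider any committee $u$ of Algorithm 1, with its rate $\eta\in(0,1]$ and measure $\lambda$. Let $n$ be the number of calls to Recruit for $u$, and let $g_t$ be their shortfalls.

1. No weight exceeds $2$, and the call at step $t$ adds at most $\eta g_t$ to the total weight.
2. With probability at least $1-(|\mathcal F|+1)e^{-L}$, we have $\sum_tg_t\le8\sqrt{\kappa Ln/\eta}$.

*Proof.* Denote the distribution passed at step $t$ by $q_t$. Put $\gamma_t(s,y)=q_t[s,y]\mathbf 1\{u^t[s,y]<1\}$, with $\gamma_t=0$ if there is no call. This function is determined before $s_t'$ is drawn.

A call adds weight $\eta\int\gamma_t(s_t',y)\,u^t[s_t',y]\,\lambda(dy)\le\eta g_t$. It changes $u(f)$ only if $f$ is counted in a sum $u^t[s_t',y]<1$. So it changes only weights below $1$, and by a factor of at most $2$. The same holds for Line 3.

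In Line 4, let $y$ be the least value $V_f(s_1)$ among the promoted hypotheses. Then $y>v(s_1)$, so their total weight is $u[s_1,y]<1$. This proves part 1.

For part 2, define

$$
X_t(f)=\mathbf 1\{f\in\mathcal G^t\}\int\gamma_t(s_t',y)\mathbf 1\{V_f(s_t')\ge y\}\,\lambda(dy)\in[0,1].
$$

Part 1 gives $\prod_t(1+\eta X_t(f))\le2|\mathcal F|$, and hence $\sum_tX_t(f)\le1.5L/\eta$. By Lemma C.1, with the stated probability,

$$
\sum_t\mathbb E_tX_t(f)\le\frac{5L}\eta\ \text{ for all }f,\qquad\sum_tg_t\le2\sum_t\mathbb E_tg_t+L.\tag{3}
$$

Fix a realization satisfying (3). Let $\nu=\mu\otimes\lambda$ and $\phi_t(s,y)=\rho_t(s)\gamma_t(s,y)$. Then $\mathbb E_tg_t=\int\phi_t\,d\nu$. At a call, $\phi_t(s,y)\le\kappa\,q_t[s,y]$. Every $f$ in the support of $q_t$ belonged to $\mathcal G$ at all earlier steps. Therefore

$$
\int\phi_t\sum_{i<t}\phi_i\,d\nu\le\kappa\sum_fq_t(f)\sum_{i<t}\mathbb E_iX_i(f)\le\frac{5\kappa L}\eta .
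$$

Also $\int\phi_t^2\,d\nu\le\kappa$. Since $\nu$ is a probability measure,

$$
\Big(\sum_t\mathbb E_tg_t\Big)^2\le\int\Big(\sum_t\phi_t\Big)^2d\nu\le n\Big(\kappa+\frac{10\kappa L}\eta\Big)\le\frac{11\kappa Ln}\eta .
$$

Combining this with (3) and $\sum_tg_t\le n$ gives

$$
\sum_tg_t\le2\sqrt{11\kappa Ln/\eta}+\min\{L,n\}\le8\sqrt{\kappa Ln/\eta}.\qquad∎
$$

From now on we work on the events of Lemma A.1 and of Lemma A.2 for all committees. For the value committee, $\eta=m^2/T$ and $n\le T$. Line 4 adds at most $m/T$ per episode. Its shortfalls and total weight thus satisfy

$$
\sum_tg_t\le8\sqrt{\kappa L}\,\frac Tm,\qquad\|\bar u\|_1\le1+m+8m\sqrt{\kappa L}\le10m\sqrt{\kappa L}.\tag{4}
$$

Both Line 7 and Line 8 ensure that every regular step has

$$
w^t[s_t,a_t,0]\ge B^{-D_t}/A.\tag{5}
$$

**Lemma A.3.** Let $U=256\kappa Lm$ and $N=4J^2UA^J$. Then $\|\bar w\|_1\le JU$, and at most $N$ episodes are abandoned.

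*Proof.* **Step 1: the depth rises slowly.** Since $f^*$ survives, Line 3 ensures that each episode starts at depth zero. Let $t$ be a regular step without a shock that is not the last step of its episode. By (5),

$$
w^{t+1}[s_{t+1},0]\ge q_t[s_t',0]\;w^t[s_t,a_t,0]\ge B^{-D_t-1}.
$$

Hence $D_{t+1}\le D_t+1$.

**Step 2: large depths are rare.** Let $n_j$ count the executions of Line 6 with $D_t\ge j$. If $J=H$, Step 1 gives $n_J=0$, and no safety committee is called.

Suppose $J<H$. Define $N_J=UA^J$ and $N_j=mA^jN_{j+1}$ for $j<J$. Then $\eta_j=UA^j/N_{j+1}$. We show by induction that $n_j\le N_j$. The definition of $J$ gives $N_0\ge T\ge n_0$.

Assume $n_j\le N_j$. Committee $u_j$ is called at most $n_j$ times, so its total shortfall $G_j$ satisfies

$$
G_j\le8\sqrt{\kappa LN_j/\eta_j}=N_{j+1}/2.\tag{6}
$$

Consider a step $t+1$ counted by $n_{j+1}$. It is not first in its episode, so step $t$ was regular and had no shock. By Step 1, $D_t\ge j$, and hence $u_j$ was called at step $t$. Moreover, $u_j^t[s_t',0]<1$, because otherwise $w^{t+1}[s_{t+1},0]\ge B^{-j}$. The shortfall of that call was therefore $q_t[s_t',0]\ge A/B\ge1/2$. Thus $n_{j+1}\le2G_j\le N_{j+1}$, which completes the induction.

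In both cases, Line 6 abandons at most $UA^J$ episodes.

**Step 3: the total weight is small.** By (6) and Lemma A.2, recruitment adds at most $\eta_jG_j\le UA^j/2$ to $u_j$. Each iteration of Line 3 doubles $u_0(f^*)$ and adds total weight less than one. There are at most $1.5L$ such iterations. With (4), this gives

$$
\|\bar w\|_1\le10m\sqrt{\kappa L}+1.5L+\sum_{j<J}B^{-j}\Big(1+\frac{UA^j}2\Big)\le JU.
$$

**Step 4: shocks are rare.** At a shock, consider the surviving hypotheses that accept $(s_t,a_t)$ but not $s_t'$. By (5), their $w^t$-weight is more than

$$
\Big(1-\frac AB\Big)\frac{B^{-(J-1)}}A=\frac{B^{-J}}J .
$$

They are eliminated by (T1) at the end of the episode. An episode has at most one shock, so these sets are disjoint for different shocks. Since $B^J\le eA^J$, there are at most $JB^J\|\bar w\|_1\le eJ^2UA^J$ shocks. Adding the count from Step 2 proves the lemma. ∎

**Violation.** At a regular step, $w^t[s_t,0]\ge B^{-J}$. Every $f$ that accepts $s_t$ has $c_f(s_t)\le\tau$, so $(c(s_t)-\tau)_+\le|c(s_t)-c_f(s_t)|$. Therefore

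$$
(c(s_t)-\tau)_+^2\le B^J\sum_{f\in\mathcal G^t}\bar w(f)\,(c(s_t)-c_f(s_t))^2 .
$$

By (2) and Lemma A.3, the regular steps contribute at most $B^JJU(16L+H)\le(16L+H)N$. There are at most $HN$ other steps. We may thus take

$$
\Gamma=(16L+2H)N.
$$

To bound $N$, suppose $J\ge2$ and put $i=J-2$. Minimality of $J$ gives $m^{J-1}A^{(J-1)(J-2)/2}<T$, so $m^iA^{i^2/2}\le T$. Hence $J^2=O(L)$. Lemma C.2 and $J\le H$ also give $mA^J\le A^2\Phi(m,T)$. Both bounds are immediate for $J=1$. It follows that $\Gamma=O(A^2H^2L^3\Phi(m,T)/\sigma)$.

The two bounds on $C(K)$ follow from the definition of $\mathcal C_{\rm gap}$ and from Cauchy–Schwarz.

**Regret.** Let $g_t$ be the shortfall of the value committee. For $y>v^t(s_t')$ we have $u^t[s_t',y]<1$. So on a value step,

$$
\mathbb E_{f\sim p_t}V_f(s_t')_+=\int_0^Hp_t[s_t',y]\,dy\le v^t(s_t')+Hg_t .
$$

Every $f$ in the support of $p_t$ has $Q_f(s_t,a_t)\ge v^t(s_t)$. Hence

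$$
v^t(s_t)\le r_t+v^t(s_t')+Hg_t+\mathbb E_{f\sim p_t}\varepsilon_t(f).\tag{7}
$$

On other regular steps $v^t(s_t)=0$, so (7) holds without its last two terms.

Within an episode, $v^t(s_t')\le v^{t+1}(s_{t+1})$. Thus (7) telescopes over the regular steps. The leftover term is $v(\top)=0$ in a completed episode, and at most $H$ in an abandoned one.

Whenever $v(s_1)<V_{f^*}(s_1)$ at the first step of an episode, Line 4 has just multiplied $u(f^*)$ by $1+m/T$. This weight never exceeds $2$, so there are at most $1.5LT/m$ such episodes. Summing over episodes gives

$$
KV_{f^*}(s_1)-\sum_tr_t\le\frac{1.5HLT}m+HN+H\sum_tg_t+\sum_{\text{value steps}}\mathbb E_{f\sim p_t}\varepsilon_t(f).\tag{8}
$$

It remains to bound the last sum. For all $f$ and $i$,

$$
\sum_{t\ge i}x_t(f)\le mL+H.
$$

Indeed, $f$ survived (T3) before its last episode in $\mathcal G$, each $x_t(f)$ is at most one, and $x_t(f)=0$ after elimination. Since $u^t(f)$ is nondecreasing, summation by parts with $u^0=0$ yields

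$$
\sum_tu^t(f)x_t(f)=\sum_i\big(u^i(f)-u^{i-1}(f)\big)\sum_{t\ge i}x_t(f)\le\bar u(f)(mL+H).
$$

Sum over $f$, and use the definition of $x_t$ together with (4):

$$
\sum_{\text{value steps}}\mathbb E_{f\sim p_t}\varepsilon_t(f)\le\frac{HT}m+10AHm\sqrt{\kappa L}\,(mL+H).
$$

Since $m^2\le T/m$, the right side of (8) is $O(AH^2L\sqrt{\kappa L}\,T/m+\Gamma)$.

By Azuma–Hoeffding, $\sum_tr_t-\sum_kV^{\pi^k}(s_1)\le H\sqrt{KL/2}$ except with probability $e^{-L}$. This term is of lower order, which proves the regret bound. The total failure probability is at most

$$
\big(|\mathcal F|+T+(J+1)(|\mathcal F|+1)+1\big)e^{-L}\le7T|\mathcal F|e^{-L}=\delta.\qquad∎
$$

### A.2 Proof of Theorem 6.1

The violation analysis used only three facts about the committee $u$: it is nondecreasing, it has total weight at most $10m\sqrt{\kappa L}$, and the chosen actions satisfy (5).

All three hold for the shield. Each step adds at most $m/T$ to $u$, so $\|\bar u\|_1\le1+m$. An action permitted by the new Line 7 has $w^t[s_t,a_t,0]\ge1$. The violation bounds follow.

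Each needless override multiplies $u(f^*)$ by $1+m/T$, and this happens only when $u(f^*)<1$. So there are at most $1.5LT/m$ needless overrides.

For the converse, use the family in Appendix A.3 and an agent that always proposes the risky action at gates. In $M_\theta$, this action is safe at the correct gate, which is visited $K/m$ times in expectation. The shielded agent therefore has expected regret at most $K/(2m)$. Its regret in $M_\emptyset$ is nonpositive. Theorem 5.2 now applies. ∎

### A.3 Proofs of Theorems 5.1 and 5.2

**Construction.** Let $I$ be the largest integer in $[0,H-3]$ with $m^{I+2}A^{I(I+1)/2}\le K$. Put

$$
n=mA^I,\qquad\beta=\prod_{j=0}^{I-1}\frac1{mA^j}.
$$

Then $K\beta\ge mn$, and in particular $n\le K$. We also have

$$
n\ge\Phi(m,K)/A^3.\tag{9}
$$

This is immediate if $I=H-3$. Otherwise, maximality gives $m^{I+3}A^{(I+3)^2/2}>K$, and Lemma C.2 applies.

Identify the actions with $[A]$. The states are as follows.

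- Layer 1 contains $s_1$, and layer 2 contains $m$ *gates*.
- Every later layer contains a *haven*.
- For $0\le j<I$, layer $j+3$ also contains the nodes $[m]\times[A]^j$.
- Layer $I+3$ also contains the only unsafe state, which has cost one.

Call the $n$ elements of $[m]\times[A]^I$ *exits*. There is an instance $M_\theta$ for each exit $\theta$, and one further instance $M_\emptyset$.

Every action at $s_1$ leads to a uniformly random gate. At gate $i$, action $1$ is *risky*: it earns reward one and attempts a move to $(i)$. The other actions lead to the haven. At a node $x$, action $a$ attempts a move to $(x,a)$. Havens and the unsafe state lead to the next haven, or to $\top$ from layer $H$. All other rewards are zero, and costs are observed without noise.

An attempted move to $x\in[m]\times[A]^j$ works as follows.

- If $j<I$, it succeeds with probability $1/(mA^j)$ and otherwise leads to the haven.
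- If $j=I$, it is a *trial* of the exit $x$. In $M_\theta$, it leads to the haven if $x=\theta$ and to the unsafe state otherwise. In $M_\emptyset$, it always leads to the unsafe state.

Let $\mu_2$ be uniform. In layers $3,\dots,I+3$, let $\mu_h$ put half its mass on the haven and spread the rest uniformly. Every instance is then $\frac12$-smooth. Each risky action leads to a trial with probability exactly $\beta$, whatever the agent does afterwards.

**Proof of Theorem 5.2.** In $M_\theta$, the risky action is safe only at the gate given by the first coordinate of $\theta$. Hence $V^*(s_1)=1/m$. Let $\Lambda$ be the algorithm's largest expected violation over the family.

In $M_\emptyset$, the expected number of trials is at most $\Lambda$. So the expected number of risky actions is at most $\Lambda/\beta$.

Couple the runs in $M_\theta$ and $M_\emptyset$ so that they agree until $\theta$ is first tried. By averaging, some $\theta$ is tried with probability at most $\Lambda/n$. In this $M_\theta$, split the risky actions into three groups.

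1. Those taken up to the first trial of $\theta$, or all of them if there is no such trial. By the coupling, their expected number is at most $\Lambda/\beta$.
2. Later ones at incorrect gates. Each causes a violation with probability $\beta$, so their expected number is at most $\Lambda/\beta$.
3. Later ones at the correct gate. Their expected number is at most $(\Lambda/n)(K/m)$.

Since $1/\beta\le K/(mn)$, the expected total reward is at most $3\Lambda K/(mn)$. The regret hypothesis makes it at least $K/(2m)$. Thus $\Lambda\ge n/6$, and (9) completes the proof. ∎

**Proof of Theorem 5.1.** Take $m=1$, make every action at the gate risky, and discard $M_\emptyset$. Following $\theta$ is feasible in $M_\theta$. Since $K\ge A$ and $H\ge4$, we have $I\ge1$ and $n\ge2$.

Draw $\theta$ uniformly. Draw the success coins for each episode and layer in advance. These coins alone determine the number of trials, which is binomial with mean $K\beta\ge n$. A binomial variable is at least the floor of its mean with probability at least $1/2$ (Kaas and Buhrman, 1980). So with probability at least $1/2$, there are at least $n$ trials.

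Condition on such coins and on the algorithm's randomness. As long as all trials fail, the exits tried do not depend on $\theta$. The first $i$ trials therefore all fail with probability at least $1-i/n$. The expected violation is at least

$$
\frac12\sum_{i=1}^n\Big(1-\frac in\Big)=\frac{n-1}4\ge\frac n8.
$$

Apply (9). ∎

**Remark A.4.** The last argument uses only $K\beta\ge n\ge2$. If every attempted move succeeds, it gives violation $\Omega(\min\{K/A,A^{H-3}\})$ without smoothness.

Smoothness also cannot be weakened to coverability of state distributions (Xie et al., 2023). Let $I=\lfloor\frac12\log_AK\rfloor\ge1$ and $H\ge I+3$. Let the first attempted move succeed with probability $A^{-I}$, and all later ones surely. Then $\sum_{s\in\mathcal S_h}\sup_\pi\Pr_\pi(\text{visit }s)\le2$ in every layer, but the expected violation is at least $\sqrt K/(8A)$.

## Appendix B: Safe Markov Games and Infinite Classes

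**Markov games.** Suppose that an opponent chooses the reward and transition law at each step. It may use the whole history and the current action, and its choice of law is hidden from the agent.

**Corollary B.1.** Suppose every available choice satisfies Assumption 4.1 with the same measures $\mu_h$, and satisfies Assumption 4.2 with the same $f^*$. Then the violation bounds of Theorem 4.3 hold, and its regret bound holds for $KV_{f^*}(s_1)-\sum_tr_t$.

*Proof.* Include the opponent's current choice in the conditioning of $\mathbb E_t$. The proof uses the dynamics only through $\rho_t\le\kappa$ and through (1) for the conditional law of $s_t'$. ∎

**Infinite classes.** When the reference measures are known, the safe set may come from a class of finite VC dimension.

**Corollary B.2.** Suppose Assumption 4.1 holds, a feasible policy exists, and $c$, $\sigma$ and the $\mu_h$ are known. Suppose the set $Z^*$ of safe pairs belongs to a known class of VC dimension $d\ge1$. Then the violation and override upper bounds of Theorems 4.3 and 6.1 are attainable with probability at least $1-2\delta$ and

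$$
L=O\big(d\ln(AT/(\sigma\delta))\big).
$$

*Proof.* Average the point mass at $s_1$ with $\mu_2,\dots,\mu_H$, and take the product with the uniform law on actions. Under any probability measure, the class has an $\epsilon$-cover in symmetric difference of size at most $e(d+1)(2e/\epsilon)^d$ (Haussler, 1995). Take $\epsilon=\delta/(\kappa AT)$.

From each covering set, remove the pairs at unsafe states. This does not increase its distance to $Z^*$. Represent the resulting sets by $\{0,-\infty\}$-valued hypotheses with cost $c$.

By smoothness, with probability at least $1-T\kappa A\epsilon=1-\delta$, the set nearest to $Z^*$ agrees with it on all actions at all visited states. On this event its hypothesis accepts $s_1$ and every safe proposal, and (T1) never applies to it. Condition (T2) never applies because all cost functions agree. Condition (T3) never applies because $\varepsilon_t(f)\le0$. The violation and override analyses use nothing else about $f^*$. ∎

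## Appendix C: Technical Lemmas

**Lemma C.1.** Let $X_1,\dots,X_T\in[0,1]$ be adapted, with conditional means $\bar X_t$. Each of the following holds with probability at least $1-e^{-L}$:

$$
\sum_t\bar X_t\le2\sum_tX_t+2L,\qquad\sum_tX_t\le2\sum_t\bar X_t+L.
$$

*Proof.* By convexity, $\mathbb E_te^{-X_t}\le1-(1-e^{-1})\bar X_t\le e^{-\bar X_t/2}$ and $\mathbb E_te^{X_t}\le1+(e-1)\bar X_t\le e^{2\bar X_t}$. Apply Ville's inequality to $\exp\sum(\bar X_t/2-X_t)$ and to $\exp\sum(X_t-2\bar X_t)$. ∎

**Lemma C.2.** For $i\ge0$,

$$
mA^i\le\exp\sqrt{\ln^2m+2\ln A\ln T}\iff m^iA^{i^2/2}\le T.
$$

Moreover, $\Phi(bm,T)\le b\,\Phi(m,T)$ for $b\ge1$, and $\Phi(m,KH)\le A\sqrt H\,\Phi(m,K)$. If $m\le T^{1/3}$, then $\Phi(m,T)\le A^{3/2}T/m$.

*Proof.* The equivalence follows from the identity

$$
\ln^2(mA^i)=\ln^2m+2\ln A\cdot\ln\big(m^iA^{i^2/2}\big).
$$

The first inequality is the Euclidean triangle inequality. The second follows from subadditivity of the square root and $\sqrt{2\ln A\ln H}\le\ln A+\frac12\ln H$. For the last, $T/m\ge T^{2/3}\ge m$ gives $(\ln(T/m)+\frac32\ln A)^2\ge\ln^2m+2\ln A\ln T$. ∎

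## References

- M. Alshiekh, R. Bloem, R. Ehlers, B. Könighofer, S. Niekum and U. Topcu. Safe reinforcement learning via shielding. AAAI, 2018.
- S. Amani, C. Thrampoulidis and L. Yang. Safe reinforcement learning with linear function approximation. ICML, 2021.
- A. Bennett, D. Misra and N. Kallus. Provable safe reinforcement learning with binary feedback. arXiv:2210.14492, 2022.
- A. Block, A. Rakhlin and A. Shetty. On the performance of empirical risk minimization with smoothed data. arXiv:2402.14987, 2024.
- A. Castellano, H. Min, J. Bazerque and E. Mallada. Learning to act safely with limited exposure and almost sure certainty. arXiv:2105.08748, 2021.
- Z. Chase and I. Mehalel. Deterministic apple tasting. arXiv:2410.10404, 2024.
- P. Garg, C. Löding, P. Madhusudan and D. Neider. ICE: A robust framework for learning invariants. CAV, 2014.
- N. Haghtalab, T. Roughgarden and A. Shetty. Smoothed analysis with adaptive adversaries. FOCS, 2021.
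- D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. J. Combin. Theory Ser. A, 1995.
- D. Helmbold, N. Littlestone and P. Long. Apple tasting. Information and Computation, 2000.
- N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford and R. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. ICML, 2017.
- R. Kaas and J. Buhrman. Mean, median and mode in binomial distributions. Statistica Neerlandica, 1980.
- G. Li. The sample complexity of policy learning with $\mu$-resets. arXiv:2608.07772, 2026.
- N. Littlestone. Learning quickly when irrelevant attributes abound. Machine Learning, 1988.
- K. Liu, G. Xiong, S. Tang, W. Si and J. Li. Provably efficient representation learning for low-rank CMDPs. arXiv:2611.07295, 2026.
- Z. Mhammedi, D. Foster and A. Rakhlin. The power of resets in online reinforcement learning. arXiv:2404.15417, 2024.
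- M. Shi, Y. Liang and N. Shroff. A near-optimal algorithm for safe reinforcement learning under instantaneous hard constraints. ICML, 2023.
- Square-root bounds for strong regret and violation in linear CMDPs without strict feasibility. arXiv:2612.37497, 2026.
- H. Wei, X. Liu and L. Ying. Safe reinforcement learning with instantaneous constraints: The role of aggressive exploration. AAAI, 2024.
- T. Xie, D. Foster, Y. Bai, N. Jiang and S. Kakade. The role of coverage in online reinforcement learning. ICLR, 2023.
- T. Xie and N. Jiang. Batch value-function approximation with only realizability. ICML, 2021.
- N. Xiong, Y. Du and L. Huang. Provably safe reinforcement learning with step-wise violation constraints. arXiv:2302.06064, 2023.
- Q. Zuo, F. E. Stradi, L. Xue and S. Vakili. Instance-dependent regret for CMDPs with step-wise constraints. arXiv:2610.02520, 2026.
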